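# Bayesian Dynamic Assortment with Logit Substitution: Constant-Factor and Large-Store Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer with room for $N$ products has one season to learn which of $S$ candidates sell. With independent demands, this Bayesian problem can be decomposed by product. How much of that structure remains when products compete for customers? We study multinomial logit choice with independent priors, stationary preferences, no stockouts and no lead time. First, for all priors, margins, shelf sizes and season lengths, a simple policy earns at least $1/128$ of the Bayes-optimal profit. Second, suppose that the assortment may change after each of $T$ customers, that margins are at most one, and that logit weights are at most $\kappa/N$, where $1\le\kappa\le\sqrt N/4$. A Lagrangian decomposition with independent demands, reduced margins and a shortened season then yields a policy within $O(\kappa\sqrt{\ln N/N}+\kappa/\sqrt T)$ of optimal per customer, for any number of candidates. For finitely supported priors, both policies take time polynomial in the input length and the number of customers. In contrast, under the one-attempt substitution model considered by Caro and Gallien, no polynomial-time policy guarantees a fraction $S^{\epsilon-1}$ of the optimum, for any fixed $\epsilon>0$, unless NP = RP.

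## 1 Introduction

### 1.1 Motivation

A fashion retailer learns which products sell by displaying them, and it has more candidates than it can test thoroughly. Caro and Gallien (2005) modeled this situation as a finite-horizon Bayesian bandit with $N$ plays per period. By pricing shelf space, they split the problem into one small dynamic program per product, and obtained both a policy and a bound on the optimal profit. Their analysis assumes that the demand for a product does not depend on what is displayed next to it. They list this first among the limitations of their model, and in their §5.1 they expect the decomposition to fail without it.

Substitution does create three difficulties. Profits are no longer additive, since a popular product with a low margin takes customers from better ones. Beliefs are no longer independent, since slow sales may indicate a weak product or strong neighbors. Finally, the speed at which one learns about a product depends on the unknown quality of those neighbors.

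We show that the problem can nevertheless be handled product by product when substitution follows the multinomial logit (MNL) model, and that this cannot be expected for general substitution patterns. All our results assume independent priors and no lead time.

- **A guarantee for every MNL instance (Theorem 1).** Products receive a trial, and then keep their place for as long as their sales pay a rent. This policy earns at least $1/128$ of the Bayes-optimal profit, with no restriction on the priors, the margins, the shelf size or the number of customers per period.
- **Near-optimality in large stores (Theorem 2).** With one customer per period, bounded margins and weights of order $1/N$, substitution reduces to two scalars: a deduction from all margins and an effective season length. Given these, a decomposition of the Caro–Gallien type applies. The loss per customer vanishes as $N$ and $T$ grow, at any relative speed, uniformly over the catalog and the priors.
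- **Hardness under one-attempt substitution (Theorem 3).** In the model for which Caro and Gallien proposed a heuristic, no polynomial-time policy guarantees a fraction $S^{\epsilon-1}$ of the optimum unless NP = RP. This holds with two periods, equal margins and arbitrarily small switching probabilities.

After reviewing related work in §1.2, we define the model in §2. Section 3 develops the two policies, §4 treats one-attempt substitution, and §5 concludes. Proofs are collected in the Appendix.

### 1.2 Literature Review

A first stream of work compares policies with the Bayes optimum when arms are independent. Farias and Madan (2011) obtained $1/8$ of the optimum with a policy that never returns to a discarded arm, and Guha and Munagala (2013) improved the factor to $1/2-\epsilon$. Brown and Smith (2020) and Zhang and Frazier (2021) prove asymptotic optimality of policies based on the Lagrangian relaxation, for a fixed horizon and many arms. Guha (2026) treats budgeted learning with parallel plays. In these models, what is observed from an arm does not depend on the other arms played, which is the property that substitution removes.

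A second stream allows substitution and measures regret against a retailer who knows the demand. It includes Rusmevichientong et al. (2010), Sauré and Zeevi (2013) and Agrawal et al. (2017, 2019). With $n$ customers, the worst-case regret bounds for the capacitated MNL problem are of order $\sqrt{Sn}$ up to logarithms. They say nothing once the catalog is comparable to the traffic. Chen et al. (2018) remove the dependence on $S$ when shelf space is unlimited. Goyal et al. (2023) prove prophet inequalities for building one MNL assortment from products whose parameters are revealed on arrival, and Baek et al. (2026) study how assortments should be used to explore new products. We know of no earlier polynomial-time policy with a constant-factor guarantee against the Bayes optimum for the capacitated MNL problem, nor of an asymptotic optimality result that is uniform in the catalog size.

Several of our tools are borrowed. Comparing a product's sales with no-purchases, so as to cancel the effect of its neighbors, is the device of Agrawal et al. (2019). Subtracting a common amount from all margins is standard in static MNL optimization (Rusmevichientong et al. 2010). Our balanced price follows the threshold argument of Samuel-Cahn (1984), and our first policy is irrevocable in the sense of Farias and Madan. Latent variables that decouple logit likelihoods appear in Caron and Doucet (2012), and the version we use is the Bernoulli race of Dughmi et al. (2021). We also use Bernoulli factories (Nacu and Peres 2005, Huber 2016) and a list-scheduling argument in the style of Graham (1966).

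## 2 Model Definition and Discussion

### 2.1 Model Definition

#### 2.1.1 Supply

There are $S$ products, and product $s$ has a known margin $r_s>0$. The season has $T$ periods, counted forward. At the start of each period the retailer chooses an assortment $A$ with $|A|\le N$. Displayed products are always in stock.

#### 2.1.2 Demand

Each period brings $M$ customers, so the season has $n=MT$. Product $s$ has an unknown weight $v_s\ge0$. The weights are drawn independently from known priors and stay fixed during the season. Write $v(A)=\sum_{s\in A}v_s$. Given the weights, each customer independently buys $s\in A$, or buys nothing, with respective probabilities

$$\frac{v_s}{1+v(A)}\qquad\text{and}\qquad\frac1{1+v(A)}.\tag{1}$$

We call a customer who buys nothing a *walk-out*. We write $p_s=v_s/(1+v_s)$ for the probability that $s$ sells when displayed alone.

#### 2.1.3 Objective

A policy chooses each assortment from the choices observed so far, possibly at random. Its profit is the expected sum of the margins on all sales, and $J^*$ is the largest profit of any policy. We assume $J^*>0$.

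A policy is *efficient* if, for finitely supported priors and rational data, it can be computed and run in expected time polynomial in $n$ and the input length. Our performance guarantees do not require finite support.

### 2.2 Model Discussion

The case $M=1$ is the standard MNL bandit with a prior. If instead $v_s=\gamma_s/M$ and $M\to\infty$, period sales become independent Poisson variables with means $\gamma_s$, which is the demand model of Caro and Gallien. The priors are arbitrary and may differ across products. In particular, they may place small probabilities on very large weights.

Our policies read the choices within a period in order of arrival. If only sales totals are recorded, arranging the $M$ choices in a uniformly random order gives a sequence with the same distribution.

## 3 Analysis

### 3.1 The Samples of a Product

A customer is a *sample* of product $s$ if she is shown $s$ and either buys it (value 1) or walks out (value 0). Let $y_s$ and $z_s$ count these two kinds of samples, and let $m_s=y_s+z_s$.

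**Lemma 1.** *Fix a policy and a product $s$. Given the weights and the retailer's random draws, the season can be generated from independent Bernoulli$(p_s)$ variables $\xi_1,\xi_2,\dots$ in such a way that the $i$-th sample of $s$ equals $\xi_i$. Moreover,*

$$\mathbb E[y_s\mid v]=p_s\,\mathbb E[m_s\mid v]=v_s\,\mathbb E[z_s\mid v].\tag{2}$$

Each product therefore has its own data, whose law is unaffected by the rest of the shelf. The data of different products are dependent, because one walk-out is a sample of every displayed product. The next lemma limits this dependence under any adaptive schedule.

**Lemma 2.** *Give each product an independent random seed, and a rule that uses only this seed and the product's own samples to declare it finished after a bounded number of samples. Display unfinished products in any nonanticipating way until all are finished, and suppose that $v(A)\le\kappa$ for every assortment shown. If $f_s$ is a bounded function of the seed and samples of $s$, then*

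$$\operatorname{Var}\Big(\sum_sf_s\Big)\le(1+\kappa)\sum_s\operatorname{Var}(f_s).$$

### 3.2 A Suboptimality Bound

Let $\theta>0$ be a price per customer. Call product $s$ *strong* if

$$r_s\ge\theta\qquad\text{and}\qquad r_sv_s\ge\frac{\theta}{3N}.$$

The retailer does not know which products are strong. For a trial length $a\in\{M,2M,\dots,n\}$, define

$$\nu(a,p)=a(1-p)^a+n\big(1-(1-p)^a\big),$$

$$g_s(a)=\mathbb E\big[\mathbf 1\{s\text{ strong}\}\,r_sp_s\,\nu(a,p_s)\big],\qquad c_s(a)=M\sum_{j=0}^{a/M-1}\mathbb E\big[(1-p_s)^{Mj}\big].$$

To interpret these, imagine showing $s$ alone to $a$ customers, and to all $n$ if one of the first $a$ buys. Then $\nu$ is the expected number of customers who see $s$, and $g_s$ is the profit obtained in the cases where $s$ is strong. The cost $c_s$ counts only the trial, stopped at the end of the period of the first sale. Consider the linear program

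$$\Gamma(\theta)=\max_{x\ge0}\Big\{\sum_{s,a}x_{s,a}\,g_s(a)\ :\ \sum_{s,a}x_{s,a}\,c_s(a)\le Nn,\quad\sum_ax_{s,a}\le1\ \ \forall s\Big\}.\tag{3}$$

We take $x_{s,a}=0$ when $r_s<\theta$, which loses nothing.

**Proposition 1.** *For every $\theta>0$, $J^*\le\theta n+\Gamma(\theta)$.*

The proof rests on the fact that, until a product first sells, its weight has no influence on how the season unfolds.

### 3.3 The Rent Policy

The policy has three steps.

1. **Price.** Start from $\theta=2\max_sr_s$, and divide $\theta$ by $1.02$ until $\Gamma(\theta)\ge\theta n$. Multiply an optimal solution of (3) by $\theta n/(16\,\Gamma(\theta))$. The resulting $x$ satisfies
$$\sum_{s,a}x_{s,a}\,g_s(a)=\frac{\theta n}{16},\qquad\sum_{s,a}x_{s,a}\,c_s(a)\le\frac{Nn}{16}.\tag{4}$$

2. **Listing.** Independently for each $s$, list the product with trial length $a_s=a$ with probability $x_{s,a}$. Unlisted products have $a_s=0$ and are never shown. At the start of each period, fill the vacant shelf positions with listed products not yet shown, in order of index.

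3. **Rent.** Dismiss $s$ if its first $a_s$ samples are all walk-outs. Otherwise, open an account at its first sale. Each sale of $s$, including the first, adds $d_s=9Nr_s/\theta$ to the balance, and each subsequent walk-out subtracts 1. Dismiss $s$ when the balance is no longer positive. A dismissed product leaves at the end of the period and does not return.

Rent is charged only on walk-outs, so a product is not penalized when a neighbor makes a sale.

**Theorem 1.** *For all $M,T,N,S$, all margins and all independent priors, the rent policy is efficient and earns at least $J^*/128$.*

The difficult instances are those where most of the profit comes from a rare and very successful product. Showing that the shelf is usually uncrowded is then insufficient: it must be uncrowded conditionally on that rare event. We prove that conditioning on the time of one product's first sale costs only a factor of two in our bound on the sales of the other strong products.

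### 3.4 The Dual Program for a Large Store

In this subsection and the next we assume

$$M=1,\qquad r_s\le1,\qquad v_s\le\delta:=\kappa/N\ \text{ almost surely},\qquad1\le\kappa\le\sqrt N/4.\tag{5}$$

Each product then has a small market share, while a full shelf can have total weight $\kappa$, so substitution remains a first-order effect. Set

$$\varepsilon=\kappa\sqrt{\frac{\ln N}{N}}+\frac{\kappa}{\sqrt T},\qquad\rho=1-2\delta,\qquad\gamma_s=\rho\,v_s.$$

Consider an auxiliary problem with independent demands and dates $1,\dots,h$. At each date, product $s$ may be *tested* once. A test succeeds with probability $\gamma_s$, independently of everything else given the weights. Let $\hat\gamma=\hat\gamma_s(j,i)$ be the posterior mean of $\gamma_s$ after $i$ successes in $j$ tests. For prices $\theta$ and $\lambda_1,\dots,\lambda_h$, put $H_{t,s}=0$ for $t>h$ and

$$H_{t,s}(j,i)=\max\Big\{H_{t+1,s}(j,i),\ (r_s-\theta)\hat\gamma-\lambda_t+\hat\gamma H_{t+1,s}(j+1,i+1)+(1-\hat\gamma)H_{t+1,s}(j+1,i)\Big\}.\tag{6}$$

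Define

$$L(h)=\min_{\substack{0\le\theta\le1\\ \delta\ge\lambda_1\ge\dots\ge\lambda_h\ge0}}\Big\{\theta(T-h)+N\sum_{t=1}^h\lambda_t+\sum_sH_{1,s}(0,0)\Big\},\qquad L=\max_{1\le h\le T}L(h).\tag{7}$$

Apart from the term $\theta(T-h)$, the expression in braces is the open-loop dual value of Caro and Gallien (their Lemma 3), for Bernoulli demand, margins $r_s-\theta$ and a season of length $h$. The reason is that, by (2), product $s$ sells $v_s$ units per walk-out on average, whatever else is displayed. If time is measured in walk-outs, a season of length $h$ leaves $T-h$ customers available for sales, and $\theta$ is the price of that budget.

**Proposition 2.** *Under (5), $J^*\le L+O(\varepsilon T)$.*

Here and below, $O(\cdot)$ hides only absolute constants. The bound does not follow from weak duality alone, because under an adaptive policy the number of walk-outs is random and depends on what is learned about every product.

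### 3.5 The Dated-Plan Policy

A *plan* for product $s$ is a randomized policy for that product alone in the auxiliary problem. For a collection of plans, let $R$ be the expected sum of $r_s\gamma_s$ over all tests, and let $Y$ be the expected sum of $\gamma_s$. Let $k(t)$ be the expected number of tests with date at most $t$. Linear programming duality (see A.5) gives

$$L(h)=\max\big\{R-\delta w\ :\ Y\le T-h,\quad k(t)\le Nt+w\ \ \forall t\le h,\quad w\ge0\big\}.\tag{8}$$

The plans require Bernoulli$(\gamma_s)$ outcomes, whereas the store supplies Bernoulli$(p_s)$ samples. The two parameters are close, but a plan may use arbitrarily many observations, so we convert one into the other exactly.

**Lemma 3.** *Under (5), a test of $s$ can be simulated exactly, without knowledge of $v_s$, from one sample of $s$ and a random number of extra samples. Given $v_s$, the expected number of extra samples is at most $76\gamma_s$.*

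The policy is as follows.

1. **Plans.** Choose $h$ attaining $L$, and optimal plans in (8). Run the plans with independent seeds, simulating their tests by Lemma 3.
2. **Dates.** The first sample of a test planned for date $t$ receives the date $\max\{t,t'+1\}$, where $t'$ is the date of the product's previous sample (initially 0). An extra sample receives the date $t'+1$. A product is finished when its plan has no further test, or when its next sample would have a date above $h$.
3. **Display.** Show each customer the $N$ unfinished products whose next samples have the earliest dates, or all unfinished products if there are fewer than $N$.

**Theorem 2.** *Under (5), the dated-plan policy is efficient and its profit $J$ satisfies*

$$L-O(\varepsilon T)\le J\le J^*\le L+O(\varepsilon T).$$

*In particular, its loss per customer relative to the Bayes optimum is $O(\kappa\sqrt{\ln N/N}+\kappa/\sqrt T)$, uniformly in $S$ and in the priors.*

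For fixed $\kappa$, the accuracy of $L$ in terms of $N$ cannot be improved beyond the logarithm. Appendix A.8 gives instances with $\kappa=1$ and arbitrarily large $T$ in which $L-J^*=\Omega(T/\sqrt N)$.

## 4 Model Extensions: One-Attempt Substitution

Caro and Gallien (2005, §5.1) consider a different form of substitution, following Smith and Agrawal (2000). In each period, a Poisson number of customers with unknown mean $\gamma_i$ want product $i$. If $i$ is absent, each of them tries product $s$ with a known probability $q_{is}$, and buys it if it is present. The sales of the products $s\in A$ are thus independent Poisson variables with means

$$\gamma_s+\sum_{i\notin A}q_{is}\gamma_i.$$

The rates $\gamma_i$ have independent priors.

**Theorem 3.** *Fix $\epsilon,\eta\in(0,1)$. Unless NP = RP, no randomized polynomial-time policy earns at least $S^{\epsilon-1}$ times the optimal profit on every instance of this model. This remains true when $T=2$, all margins equal one, $\sum_sq_{is}\le\eta$ for every $i$, and the priors are supported on integers bounded by a polynomial in $S$.*

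With equal margins and known rates, the one-period profit is a monotone submodular function of $A$, which is easy to approximate. The hardness therefore comes from learning. In this model, the sales of displayed products carry information about products that are not displayed, and choosing an informative assortment is a hard problem in itself. Under (1), the weight of an absent product has no effect on the observations.

## 5 Conclusions

Under logit substitution and independent priors, the Bayesian assortment problem can still be treated one product at a time. A linear program over trial lengths gives a constant-factor policy on every instance. In large stores with small individual shares, the independent-demand decomposition becomes asymptotically exact after margins are reduced and the season is shortened. For one-attempt substitution, no comparable worst-case guarantee is possible unless NP = RP.

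Three limitations remain. We have not optimized the constant $1/128$, and it is presumably far from the best possible. Theorem 2 requires revising the assortment after every customer, whereas Theorem 1 allows any period length. Neither result covers a design-to-shelf lead time.

## A Appendix

### A.1 Proof of Lemma 1

Generate each customer's choice in two stages. First draw it from (1), with the outcomes "buys $s$" and "walks out" merged. If the merged outcome occurs and $s$ is displayed, resolve it with the next unused $\xi_i$. This reproduces (1), because the conditional probability of buying $s$ is $v_s/(1+v_s)$ for every assortment containing $s$. Whether $\xi_i$ is used is decided before it is read, so Wald's identity gives (2). □

### A.2 Proof of Lemma 2

Condition on all weights and seeds. Let $F_s$ be the expectation of $f_s$ given the samples of $s$ taken so far, computed as if its later samples were independent Bernoulli$(p_s)$. When a customer is shown $A\ni s$, the process $F_s$ changes by some predictable amount $\Delta_s$ if she buys $s$. It changes by $-v_s\Delta_s$ if she walks out, and not at all otherwise. Thus every $F_s$ is a martingale in the common history, with final value $f_s$.

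Put $P_0=1/(1+v(A))$. By the Cauchy–Schwarz inequality, the conditional second moment of the increment of $\sum_sF_s$ is

$$P_0\Big[\sum_{s\in A}v_s\Delta_s^2+\Big(\sum_{s\in A}v_s\Delta_s\Big)^2\Big]\le(1+\kappa)\sum_{s\in A}P_0v_s\Delta_s^2.$$

The term $P_0v_s\Delta_s^2$ is at most the conditional second moment of the increment of $F_s$. Summing over customers proves the inequality for the variances conditional on weights and seeds. The initial value of $F_s$ depends only on $v_s$ and the seed of $s$, so the initial values are independent across products. The law of total variance completes the proof. □

### A.3 Proof of Proposition 1

Fix a policy. Products with $r_s<\theta$ earn at most $\theta$ times the total number of sales. Each walk-out contributes to at most $N$ of the counts $z_s$. Hence, by (2), products with $r_sv_s<\theta/(3N)$ earn in expectation at most $\theta/3$ times the expected number of walk-outs. Sales and walk-outs add up to $n$, so the products that are not strong earn at most $\theta n$ in expectation.

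Now fix $s$, and let $\tau_s$ be the number of customers who are shown $s$. Generate the choice of a customer shown $A\ni s$ as follows. First draw her choice from $A\setminus\{s\}$ according to (1). If she is the $i$-th customer to be shown $s$, replace this choice by $s$ when $U_i\le v_s/(1+v(A))$, where the $U_i$ are independent uniform variables on $[0,1]$. A direct calculation shows that this reproduces (1).

The *null run* uses the same policy and the same draws, but makes no replacements. Let $a$ be the number of customers shown $s$ in the null run. It is a multiple of $M$, and it is independent of $v_s$ and of the $U_i$. Put $x_{s,a}$ equal to the probability of the value $a$, and let $\phi=\min\{i:U_i\le p_s\}$.

Since $v_s/(1+v(A))\le p_s$, no replacement occurs before the $\phi$-th showing. If $\phi>a$, the two runs coincide and $\tau_s=a$. If $\phi\le a$, then $M\lceil\phi/M\rceil\le\tau_s\le n$. For $a>0$ this gives

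$$\mathbb E[\tau_s\mid a]\ge c_s(a),\qquad\mathbb E[\tau_s\mid v_s,a]\le\nu(a,p_s),$$

while $\tau_s=0$ when $a=0$. Because $\sum_s\tau_s\le Nn$, the first inequality shows that $x$ is feasible in (3). Because $\mathbb E[y_s\mid v_s]\le p_s\mathbb E[\tau_s\mid v_s]$, the second shows that the strong products earn at most $\sum_{s,a}x_{s,a}g_s(a)\le\Gamma(\theta)$. □

### A.4 Proof of Theorem 1

The initial price has $\Gamma(\theta)=0$. By Proposition 1, the search stops at the latest when $\theta\le J^*/(2n)$. Since $J^*/n\ge\max_sr_s\mathbb E[p_s]$, it takes polynomially many steps, and the policy is efficient. Applying Proposition 1 to the last rejected price gives

$$J^*\le2.04\,\theta n.\tag{9}$$

Write the profit of the policy as $\beta\theta n$. For each product $s$, let $\phi_s$ be the index of the first 1 in its sequence from Lemma 1.

**Step 1: waiting for the shelf.** A listed product $s$ sees at most $\min\{a_s,\phi_s\}$ walk-outs during its trial. It sees at most $d_sy_s+1$ while its account is open, and at most $M-1$ after dismissal. Both $M$ and $\mathbb E\min\{a,\phi_s\}$ are at most $c_s(a)$. By (4),

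$$\mathbb E\sum_sz_s\le\frac{Nn}8+\frac{9N}\theta\,\beta\theta n.$$

Fix $s$. The periods in which the shelf holds $N$ products of index below $s$ form an initial segment of the season. If $s$ is listed, it is launched right after this segment, provided any period remains. Let $\zeta_s$ be the number of walk-outs in the segment. Then $\zeta_s$ is independent of $v_s$, $a_s$ and the sequence of $s$. Also $N\zeta_s\le\sum_{i}z_i$, so

$$\mathbb E\,\zeta_s\le n\big(\tfrac18+9\beta\big).\tag{10}$$

**Step 2: competition, conditionally on the first sale.** Let $Y_{-s}$ be the total sales of the other products during the season. We claim that, for $v_s>0$,

$$\mathbb E[Y_{-s}\mid v_s,a_s,\phi_s]\le\tfrac38n.\tag{11}$$

Use the construction of Lemma 1 for $s$, and condition on all weights, all trial lengths and $\phi_s$. Call a customer *blank* if she walks out or is the first buyer of $s$. Given the past, a customer shown $A$ buys $i\in A\setminus\{s\}$ with probability $v_i/(1+v(A))$, since the conditioning affects only the second stage of the construction.

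She is blank with probability at least $1/(1+v(A))$. Indeed, if $s$ is displayed and has not yet sold, every merged outcome is blank. In all other cases the walk-out probability is unchanged by the conditioning.

A listed product that is not strong has $v_i<1/(3N)$. Each customer therefore buys such a product with probability at most $1/4$, and these products contribute at most $n/4$ to (11).

Consider next a listed strong product $i\ne s$. Call a customer an *extended sample* of $i$ if she is shown $i$ and either buys it or is blank. Given the past, each extended sample is a sale of $i$ with probability at most $p_i$.

At most one blank customer is not a walk-out. Hence, if the first $a_i+1$ extended samples contain no sale of $i$, the product has been dismissed by then. In that case it has at most $a_i+M\le2a_i$ extended samples in all. With $b=\min\{2a_i,n\}$, the number of extended samples can thus exceed $b$ only if one of the first $b$ is a sale. That event has probability at most $1-(1-p_i)^b$, so the expected number of extended samples is at most $\nu(b,p_i)$.

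The function $\nu(a,p)=n-(n-a)(1-p)^a$ is increasing and concave in $a\in[0,n]$ and vanishes at 0. Therefore $\nu(b,p_i)\le2\nu(a_i,p_i)$, and the expected sales of $i$ are at most $2p_i\nu(a_i,p_i)$.

Now average over the weights and trial lengths of the other products, which are independent of $(v_s,a_s,\phi_s)$. Using $r_i\ge\theta$ and (4), the strong products contribute at most

$$\frac2\theta\sum_{i,a}x_{i,a}\,g_i(a)=\frac n8.$$

This proves (11).

**Step 3: strong products usually pay their rent.** Let $s$ be strong and write $d=d_s$, so that $d\ge9$ and $dv_s\ge3$. Let $B$ be its balance, as a function of its sample sequence. The process $10^{-B/d}$ is a supermartingale provided that

$$(1-p_s)10^{1/d}+\frac{p_s}{10}\le1,\qquad\text{that is,}\qquad10^{1/d}-1\le0.9\,v_s.$$

This holds because $d(10^{1/d}-1)\le9(10^{1/9}-1)<2.7$. The process starts at $1/10$ at the first sale, and is at least 1 upon dismissal. So, given $\phi_s\le a_s$, the product is never dismissed with probability at least $9/10$.

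**Step 4: conclusion.** Condition on $v_s$ and $a_s>0$, with $s$ strong, and write $\nu=\nu(a_s,p_s)$. Let $\hat m$ be the number of samples after which the rent rule would dismiss $s$ when applied to its infinite sequence, capped at $n$. Step 3 gives $\mathbb E\,\hat m\ge\frac9{10}\nu$. Moreover,

$$\hat m\le\bar m:=a_s\mathbf 1\{\phi_s>a_s\}+n\mathbf 1\{\phi_s\le a_s\},\qquad\mathbb E\,\bar m=\nu.$$

If $s$ is dismissed during the season, then $m_s\ge\hat m$. Otherwise, every customer is a walk-out before its launch, a buyer of another product, or a sample of $s$. In that case $m_s=n-\zeta_s-Y_{-s}$. In both cases,

$$m_s\ge\hat m\Big(1-\frac{\zeta_s+Y_{-s}}n\Big)\ge\hat m-\bar m\,\frac{\zeta_s+Y_{-s}}n.$$

Given $a_s$, the variable $\bar m$ is a function of $\phi_s$. Thus (10) and (11) yield

$$\mathbb E[m_s\mid v_s,a_s]\ge\nu\big(\tfrac9{10}-\tfrac18-9\beta-\tfrac38\big)=\nu\big(\tfrac25-9\beta\big).$$

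By Lemma 1, the conditional expected profit from $s$ is $r_sp_s\mathbb E[m_s\mid v_s,a_s]$. Summing over strong products and using (4), we obtain $\beta\ge\frac1{16}(\frac25-9\beta)$, that is, $\beta\ge2/125$. By (9), the profit is at least $J^*/127.5$. □

### A.5 Proof of Proposition 2

We first justify (8). Its right side is a feasible and bounded linear program in the probabilities of testing each product at each date and state. It has $O(Sh^3)$ variables.

Dualize the sales constraint with $\theta\ge0$, and the $t$-th load constraint with $\mu_t\ge0$. Maximizing over $w$ imposes $\sum_t\mu_t\le\delta$. With $\lambda_t=\sum_{j\ge t}\mu_j$, maximizing over the plans gives the expression in (7). For $\theta\ge1$ all the $H_{1,s}(0,0)$ vanish, and $T-h\ge0$, so we may restrict to $\theta\le1$. This proves (8).

Now fix any policy.

**Step 1: glances.** Place the assortment in positions $1,\dots,N$, some possibly empty, and call position 0 the exit. A customer makes repeated *glances*, each at a uniformly random position. A glance succeeds with probability $\gamma_s$ at product $s$, with probability $\rho$ at the exit, and never at an empty position. The first success ends her visit and determines her choice. These probabilities are proportional to $v_s$ and 1, so this reproduces (1).

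We work in the history of all glances and of the retailer's random draws. In this history the likelihood factors over products. The posterior of $\gamma_s$ thus depends only on the glances at $s$, exactly as in the auxiliary problem.

Group consecutive glances into *rounds* of $N+1$, and let $b=\lceil\sqrt T\rceil$. Stop when all $T$ visits have ended or $T-b$ rounds are complete, whichever comes first. Let $G\le T-b$ be the number of rounds begun, and $\mathcal N$ the number of glances made.

Each glance ends a visit with conditional probability at least $\rho/(N+1)$. The number of completed visits therefore stochastically dominates the minimum of $T$ and a binomial variable with mean $\rho(T-b)$ and variance at most $T$. So stopping loses at most $2\delta T+b+\sqrt T$ in expected profit.

For a glance at $s$, let $\hat\gamma$ be the posterior mean of $\gamma_s$ just before it. The expected profit until stopping is the expected sum of $r_s\hat\gamma$ over all glances at products. Let $\hat Y$ be the sum of $\hat\gamma$ over these glances.

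The number of sales minus $\hat Y$ is a martingale with variance at most $T$. So is the number of walk-outs minus $\rho\mathcal N/(N+1)$. At most $T$ visits are completed, and $G\le\rho\mathcal N/(N+1)+2\delta T+1$. Hence

$$\mathbb E(\hat Y+G-T)^+\le2\sqrt T+2\delta T+1.\tag{12}$$

**Step 2: dates.** Give each glance at $s$ a *date*, equal to the larger of the current round and one plus the date of the previous glance at $s$ (initially 0). Let $Q_s(t)$ be the positive part of the last date assigned to $s$ by the end of round $t$, minus $t$. If $s$ receives $W_s(t)$ glances in round $t$, then

$$Q_s(t)\le(Q_s(t-1)-1)^++W_s(t).$$

Each glance falls on $s$ with conditional probability at most $1/(N+1)$. Given the history at the start of the round, it follows that $\mathbb EW_s(t)\le1$ and $\mathbb EW_s(t)^2\le3\,\mathbb EW_s(t)$. For the second inequality, note that after any glance at $s$ the expected number of further ones in the round is at most 1.

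Since $Q_s$ is an integer, squaring shows that the conditional expected increase of $Q_s^2$ is at most $3\,\mathbb EW_s(t)$. Summing over products and over the rounds begun gives

$$\mathbb E\sum_sQ_s(G)^2\le3(N+1)T.$$

Product $s$ has at most $(Q_s(G)-b)^+\le Q_s(G)^2/(4b)$ glances dated after $G+b$. Each contributes at most $\delta$ to the sum of $r_s\hat\gamma$. Discarding all of them loses $O(\kappa\sqrt T)$ in expectation.

**Step 3: all horizons at once.** Let $\mathcal H=\{\lceil jT/N\rceil:1\le j\le N\}$. Fix $h\in\mathcal H$ and optimal prices in (7). Let $X_s$ be the sum of $(r_s-\theta)\hat\gamma-\lambda_t$ over the glances at $s$ with dates $t\le h$. Put

$$\Xi_h=\sum_s\big(X_s-H_{1,s}(0,0)\big),\qquad D=2\delta T.$$

Each summand of $X_s$ is at most $2\delta$ in absolute value. There are at most $T$ summands per product and at most $(N+1)T$ in all. Thus $|X_s|\le D$ and $\sum_sX_s^2\le(N+1)D^2$.

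Let $Z_s$ be the part of $X_s$ accumulated so far, plus $H_{t'+1,s}$ evaluated at the current state of $s$. Here $t'$ is the last date assigned to $s$. A glance at $s$ receives a date $t\ge t'+1$ before its outcome is drawn, and $H_{t'+1,s}\ge H_{t,s}\ge0$. By (6), the glance does not increase $Z_s$ in conditional expectation. It leaves all the other products unchanged.

For $0<\alpha\le1/(2D)$, the product $\prod_s(1+\alpha Z_s)$ is therefore a positive supermartingale. Since $Z_s\ge X_s$ at the end,

$$\mathbb E\prod_s(1+\alpha X_s)\le\exp\Big(\alpha\sum_sH_{1,s}(0,0)\Big).$$

The inequality $1+u\ge e^{u-u^2}$, valid for $|u|\le1/2$, now gives $\mathbb Ee^{\alpha\Xi_h}\le e^{\alpha^2(N+1)D^2}$. Take $\alpha=\frac1{2D}\sqrt{\ln N/(N+1)}$. Then

$$\mathbb E\max_{h\in\mathcal H}\Xi_h\le\frac{\ln N}\alpha+\alpha(N+1)D^2=O\Big(\kappa T\sqrt{\frac{\ln N}N}\Big).\tag{13}$$

**Step 4: conclusion.** On each sample path, let $h$ be the smallest element of $\mathcal H$ with $h\ge G+b$. It exists because $G+b\le T$, and it satisfies $h\le G+b+T/N+1$. Use the prices of this $h$.

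A glance is dated no earlier than its round, and $\lambda_t$ is nonincreasing. The glances dated at most $h$ therefore carry a total price of at most

$$(N+1)\sum_t\lambda_t\le N\sum_t\lambda_t+\delta T.$$

Also $\theta\hat Y\le\theta(T-h)+(\hat Y+h-T)^+$. So the sum of $r_s\hat\gamma$ over these glances is at most

$$\sum_sX_s+\theta\hat Y+N\sum_t\lambda_t+\delta T\ \le\ L+\max_{h'\in\mathcal H}\Xi_{h'}+\delta T+(\hat Y+h-T)^+.$$

Take expectations, apply (12) and (13), and add the losses from Steps 1 and 2. Every error term is $O(\varepsilon T)$. □

### A.6 Proof of Lemma 3

We use Theorem 1 of Huber (2016). For $C>1$ and $\epsilon_0\in(0,1)$, it gives a procedure that turns independent Bernoulli$(p)$ coins, for any unknown $p$ with $Cp\le1-\epsilon_0$, into an exact Bernoulli$(Cp)$ coin. The procedure uses at most $9.5\,C/\epsilon_0$ input coins in expectation. With $C=1/(2\delta)$ and $\epsilon_0=1/2$, we obtain coins of bias $p_s/(2\delta)$ from an expected number of at most $19/(2\delta)$ samples each.

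Take one sample. If it is 0, the test fails. If it is 1, draw $K\ge0$ with $\Pr(K=j)=\rho(2\delta)^j$, and produce $K$ coins of bias $p_s/(2\delta)$ from fresh samples. The test succeeds if all of them are heads. Its success probability is

$$p_s\sum_{j\ge0}\rho\,p_s^j=\frac{\rho\,p_s}{1-p_s}=\gamma_s.$$

Since $\mathbb EK=2\delta/\rho$ and $\rho\ge1/2$, the expected number of extra samples is at most $19p_s/\rho\le19\gamma_s/\rho^2\le76\gamma_s$. □

### A.7 Proof of Theorem 2

The policy solves $T$ linear programs of polynomial size and takes at most $h$ samples per product, so it is efficient. In view of Proposition 2, it remains to prove $J\ge L-O(\varepsilon T)$.

Let $R,Y,k(\cdot),w$ describe the optimal solution of (8) that the policy uses. Since $L\ge0$ and $R\le Y\le T$, we have $w\le T/\delta\le NT$.

A plan receives no information between its tests, so the date of its next test is known once the previous one is complete. The policy is therefore well defined. The dates of a product depend only on its seed and its own samples.

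Imagine that customers keep arriving until all products are finished. This happens in finite time, because every customer is a sample of some product. Let $\tilde R,\tilde Y,\tilde Z$ be the profit, the sales and the walk-outs of this extended run. Margins are at most one, so

$$J\ge\mathbb E\tilde R-\mathbb E(\tilde Y+\tilde Z-T)^+.\tag{14}$$

**Step 1: means.** Apply the plan and the simulation to the infinite sample sequence of $s$, without the cutoff at date $h$. Let $k_s$ be the number of tests and $e_s$ the number of extra samples. By Lemma 3, $\sum_s\mathbb Ee_s\le76Y\le76T$.

By induction, the date of each sample lies between the planned date of its test and that date plus the number of extra samples taken so far. The dates are distinct, so at most $e_s$ of them exceed $h$. The number $m_s$ of samples taken in the extended run thus satisfies $k_s\le m_s\le k_s+e_s$. Using Lemma 1 and $\gamma_s\le p_s\le v_s\le\delta$, we get

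$$\mathbb E\tilde R\ge R,\qquad\mathbb E\tilde Y\le\frac Y\rho+76\,\delta T\le T-h+80\,\delta T.\tag{15}$$

Let $m(t)$ be the total number of samples with dates at most $t$. The same observations give

$$\mathbb E\,m(t)\le k(t)+76T\le Nt+w+76T.\tag{16}$$

**Step 2: the schedule.** We claim that on every sample path

$$\tilde Z\le h+1+\frac1N\max_{t\le h}\big(m(t)-Nt\big)^+.\tag{17}$$

Assume $\tilde Z>0$, and let $s$ be a product shown to the last walk-out. If $s$ was shown to all earlier customers, every walk-out is a sample of $s$, and $\tilde Z\le h$.

Otherwise, consider the last earlier customer who was not shown $s$, and let $t$ be the next date of $s$ at that moment. The $N$ products shown to her had next dates at most $t$. Next dates only increase and finished products stay finished. So all preceding customers were also shown $N$ products with next dates at most $t$. Each walk-out up to that point used $N$ samples dated at most $t$, and there were thus at most $m(t)/N$ of them.

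All later walk-outs are samples of $s$, with distinct dates between $t$ and $h$. There are at most $h-t+1$ of these, which proves (17).

**Step 3: fluctuations.** Every assortment has $v(A)\le\kappa$, so Lemma 2 applies. After any sale of $s$, its expected number of further sales is at most $\delta T$. Hence $\mathbb Ey_s^2\le(1+2\delta T)\mathbb Ey_s$, and with (15),

$$\mathbb E\big|\tilde Y-\mathbb E\tilde Y\big|\le\sqrt{(1+\kappa)(1+2\delta T)\,\mathbb E\tilde Y}=O(\varepsilon T).$$

Let $b_t$ be the number of samples dated exactly $t$. It is a sum of one indicator per product, so Lemma 2 gives $\operatorname{Var}(b_t)\le(1+\kappa)\mathbb Eb_t$. By (16), $\mathbb E\,m(h)=O(NT)$. Therefore

$$\mathbb E\max_{t\le h}\big|m(t)-\mathbb E\,m(t)\big|\le\sum_{t\le h}\sqrt{(1+\kappa)\mathbb Eb_t}\le\sqrt{(1+\kappa)\,h\,\mathbb E\,m(h)}=O\big(T\sqrt{\kappa N}\big).$$

Combining these two estimates with (15), (16) and (17) yields

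$$\mathbb E(\tilde Y+\tilde Z-T)^+\le\frac wN+O(\varepsilon T).$$

Finally $1/N\le\delta$, so (14) gives $J\ge R-\delta w-O(\varepsilon T)=L-O(\varepsilon T)$. □

### A.8 The Accuracy of $L$

Take $S=2N$ products with unit margins, and let each $v_s$ equal $1/N$ or 0 with equal probability. Then $\kappa=1$. Let $B$ be the number of positive weights. Using $u/(1+u)\le\frac12-\frac14(1-u)$ with $u=\min\{B,N\}/N$, even a retailer who knows the weights earns at most

$$T\Big(\frac12-\frac{\mathbb E(N-B)^+}{4N}\Big)=T\Big(\frac12-\Omega(N^{-1/2})\Big).$$

In (8), take $h=\lfloor T/2\rfloor$ and $b=\lceil\sqrt T\rceil$. Test every product at dates $b+1,\dots,2b$, and continue until date $h$ with those that had a success. These plans are feasible with $w=0$, and $R/T\to\rho/2=1/2-1/N$ as $T\to\infty$. For large $N$ and all sufficiently large $T$, it follows that $L-J^*=\Omega(T/\sqrt N)$. □

### A.9 Proof of Theorem 3

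Deciding whether a graph $(V,E)$ of maximum degree three has a vertex cover of size at most $k\le|V|$ is NP-complete (Garey et al. 1976). Set $N=k+1$ and $g=|V|+|E|+1$. Let $K$ be the smallest integer with $K^\epsilon\ge72g$ and $K\ge3/\eta$, and put $\Lambda=K^{30}$.

The instance has unit margins and $S=K+g\le2K$ products:

- One *detector* and one product per vertex, all with rate 0.
- *Candidates* $j=1,\dots,K$. Each is a *hit*, with rate $\Lambda$, with probability $1/K$, and has rate 0 otherwise. Its customers switch to the detector with probability $jK^{-16}$.
- One product per edge $e$, with rate $K^{23}U_e$, where $U_e$ is uniform on $\{0,\dots,K^4-1\}$. Its customers switch to the detector with probability $K^{-9}$. They switch to an endpoint $u$ with probability $K^{4i-9}$, where $i\in\{0,1,2\}$ is the rank of $e$ among the edges at $u$.

All other switching probabilities are zero, so those of each product sum to at most $3/K\le\eta$. The mean sales of the detector are

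$$K^{14}\Big(\sum_{\text{hits }j\notin A}j+\sum_{e\notin A}U_e\Big).$$

The variables $U_e$ act as masks, as in additive secret sharing. The mean sales of a vertex are $K^{14}$ times an integer whose digits in base $K^4$ are the masks of its undisplayed edges. In each period, products other than candidates earn at most $K^{28}+K^{16}\le\Lambda/K$ in expectation.

Call an assortment *revealing* if it contains the detector and, for every edge, either the edge itself or one of its endpoints. A revealing assortment yields a vertex cover of size at most $k$.

**If a cover exists, the optimal profit is at least $\Lambda/3$.** Display the cover and the detector in period 1. Each mean is $K^{14}$ times an integer below $K^{12}$. By Chebyshev's inequality, rounding recovers all these integers except with probability at most $4N/K^2\le4/K$. They determine every $U_e$, and hence the sum of the indices of the hits. With probability at least $1/e$ there is exactly one hit, which can then be displayed in period 2. The profit is at least $(1-4/K)\Lambda/e\ge\Lambda/3$.

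**A first assortment $A$ that is not revealing leads to a profit of at most $6N\Lambda/K$.** The candidates in $A$ earn at most $2N\Lambda/K$ over both periods, and the non-candidates at most $2\Lambda/K$. If the detector is absent, the observations are independent of the candidates outside $A$.

If the detector is present, some edge $e$ is absent together with both its endpoints. The mask $U_e$ and the candidates outside $A$ then affect the observations only through $U_e+\sum_{\text{hits }j\notin A}j$. The last sum is at most $K^2$. So whatever the rates of these candidates, the law of the observations is within $K^{-2}$ in total variation of its law when none is a hit.

In either case, the expected number of hits outside $A$ that are shown in period 2 is at most $N/K+N/K^2$. Adding these contributions gives the stated bound.

**Conclusion.** Suppose that a cover exists. A policy with the guarantee in the theorem earns at least

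$$(2K)^{\epsilon-1}\frac\Lambda3\ge\frac{12N\Lambda}K.$$

Whatever its first assortment, its conditional expected profit is at most $2(\Lambda+\Lambda/K)\le3\Lambda$. Its first assortment must therefore be revealing with probability at least $2N/K$. Drawing that assortment $K$ times finds a cover with probability at least $1-e^{-2}$, and a cover can be verified. Since $K$ is polynomial in the size of the graph, this places vertex cover in RP. □
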